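# One-dimensional Rates for the Curvature of Most Additive Components under Unknown Log-concave Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of additive regression usually separates the components by assuming that the joint density of the predictors is bounded below, or that no non-trivial additive function of them is nearly constant. Both conditions deteriorate for simple designs as the number $p$ of predictors grows.

We consider an unknown log-concave design whose marginal densities are bounded below around the interval of interest. Its covariance eigenvalues are bounded below, except that up to $pn^{-1/(2s+1)}$ of them may be polynomially small in the sample size $n$. The components have $s\ge3$ bounded derivatives, and $p\le n^{(s-1)/(s+1)}$.

We prove that the derivatives of order $2\le m<s$ can be estimated at the one-dimensional rate $n^{-(s-m)/(2s+1)}$. At a randomly chosen component and point, this holds with a constant independent of $p$. In $\mathbb L_2$ norm it holds, up to logarithms, for all but a vanishing fraction of the components. The proof rests on an information inequality for contractions of log-concave measures.

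Finally, we show that the rate is optimal. When $p\ge n^{1/(2s+1)}$, the result fails for $m\le1$, fails without log-concavity, and cannot hold for every component. For the components themselves, modulo affine functions, we obtain only a slower dimension-free rate.

*Keywords:* additive models, concurvity, log-concave designs, derivative estimation, curse of dimensionality

## 1. Introduction

An additive model writes the regression function as $\beta_0+\sum_{l=1}^pf_l(x_l)$, in the hope that each $f_l$ can be learned as accurately as a function of one variable. Schnaidt Grez and Vidakovic [1] studied this question for an unknown random design, weighting empirical wavelet coefficients by the inverse of an estimated joint density. For components of smoothness $s$ and a density of smoothness $\beta$ that is bounded below, they state a squared risk of order

$$n^{-\frac{2\beta}{2\beta+p}\cdot\frac{s}{s+2}}.$$

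They point out two difficulties: the exponent tends to zero with $p$, and the method is unstable when the density decays. We ask how far these difficulties belong to the problem itself.

We work with log-concave designs. They include the uniform and Beta designs simulated in [1], all Gaussian designs, and uniform designs on convex bodies. The obstacle in this class is *concurvity* [2], the existence of nearly constant additive functions. For example, let $\mathbf X$ be uniform on the centered ball of radius $\sqrt{p+2}$. Its covariance is the identity, yet

$$\operatorname{Var}\Big(\sum_lX_l^2\Big)=\frac{4p}{p+4},\qquad\text{while}\qquad\sum_l\operatorname{Var}(X_l^2)\asymp p. \tag{1}$$

In this paper we show that, under the assumptions of Section 2.1, concurvity cannot hide the curvature of more than a small fraction of the components. The closest earlier approaches are the following.

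(i) **Densities bounded below.** Stone [3] obtained one-dimensional rates for the components and their derivatives when $p$ is fixed. Ferrere, Gamboa and Loubes [4] let $p$ grow, with joint density bounds that are uniform in $p$.

(ii) **Back-fitting and two-step estimators.** Mammen, Linton and Nielsen [5] and Horowitz, Klemelä and Mammen [6] established oracle properties for fixed $p$, under regularity conditions on the design.

(iii) **Minimal angles.** Wahl [7] treated a growing number of components, with bounds in terms of the angle between one component space and the sum of the others. Guo and Zhang [8] verified the related eigenvalue conditions for Gaussian copulas. By (1), no dimension-free lower eigenvalue bound holds for log-concave designs. Glazer and Mikulincer [9] studied this effect of the ball on polynomial variances.

Our argument uses no lower bound on the joint density, on an angle, or on an eigenvalue of the additive model. It contracts a randomly chosen set of coordinates toward their conditional mean. By log-concavity, the contracted point carries little information about the chosen set. If many components were strongly curved while their sum stayed nearly constant, the value of the sum would reveal too much about that set.

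### 1.1 About log-concave distributions

Write $\operatorname{Ent}$ for entropy, $\operatorname{KL}$ for relative entropy, $I(\cdot\,;\cdot)$ for mutual information and $\gamma$ for a standard Gaussian law. Marginals and conditionals of a log-concave law are log-concave. We also use four known facts, in which $\mathbf X\in\mathbb R^p$ has a log-concave density $e^{-V}$.

**(F1)** $\operatorname{Ent}(\mathbf X)=\mathbb EV(\mathbf X)\le\inf V+p$ [10]. For any vector-valued affine map $\mathbf H$, $\mathbb E|\mathbf H(\mathbf X)|^4\le C(\mathbb E|\mathbf H(\mathbf X)|^2)^2$, with $C$ absolute [11].

**(F2)** If $V(x)-|x|^2/2$ is convex, then $\operatorname{Cov}\mathbf X\preceq I$ and $\mathbb E|X_l-\mathbb EX_l|^q\le C_q$ for all $q\ge1$ [12].

**(F3)** Let $\mathbf X$ be centered with covariance $\Sigma$, and let $\mathbf Z\sim\gamma$. For the gauge $\|\cdot\|$ of any convex body with $0$ in its interior, $\mathbb E\|\Sigma^{1/2}\mathbf Z\|\le C\log^{a}(p+1)\,\mathbb E\|\mathbf X\|$, where $C$ and $a$ are absolute. This is a theorem of Bizeul and Klartag [13].

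**(F4)** Any law $\nu$ with mean $\mu$ and covariance eigenvalues $\lambda_i$ satisfies $2\operatorname{KL}(\nu\|\gamma)\ge|\mu|^2+\sum_i(\lambda_i-1-\log\lambda_i)$, because Gaussians maximize entropy.

## 2. Estimation in Additive Models with Log-concave Designs

### 2.1 Problem statement and derivation of the estimator

We observe $n$ independent copies $(\mathbf X_i,Y_i)$ of

$$Y=f(\mathbf X)+\sigma\epsilon,\qquad f(\mathbf x)=\beta_0+\sum_{l=1}^pf_l(x_l).$$

The error $\epsilon$ is independent of $\mathbf X$, with mean zero and variance one. Fix known constants $\sigma>0$, $\kappa\ge1$ and an integer $s\ge3$, and put

$$\delta=n^{-1/(2s+1)},\qquad L=\log n.$$

We assume:

**(A1)** The unknown density $h$ of $\mathbf X$ is log-concave on $\mathbb R^p$. Each marginal density is at least $1/\kappa$ on $[-1/\kappa,1+1/\kappa]$.

**(A2)** All eigenvalues of $\operatorname{Cov}\mathbf X$ are at least $n^{-\kappa}$, and at most $p\delta$ of them are below $1/\kappa$.

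**(A3)** $|\beta_0|\le\kappa$. On $\mathbb R$, each $f_l$ and its first $s-1$ derivatives are bounded by $\kappa$, and $f_l^{(s-1)}$ is $\kappa$-Lipschitz.

**(A4)** $p\le n^{(s-1)/(s+1)}$.

Let $\mathcal F$ be the parameter set defined by (A3). Constants $c,C$ depend only on $s,\kappa,\sigma$, and $n$ exceeds such a constant. The letter $b$ denotes a sufficiently large absolute constant, and $\|\cdot\|_2$ is the norm of $\mathbb L_2[0,1]$.

For an estimator $\hat f$ and $2\le m<s$, put $e_l=\hat f_l-f_l$ and define

$$R_m=\frac1p\sum_{l=1}^p\mathbb E\int_0^1\min\Big\{\frac{e_l^{(m)}(t)^2}{\delta^{2(s-m)}},\ \delta^{-1/2}\Big\}dt,\qquad Q_m=\frac1p\sum_{l=1}^p\mathbb E\|e_l^{(m)}\|_2^{1/(s-m)}.$$

Thus $R_m$ is the average squared error in units of the one-dimensional rate, truncated at a level that tends to infinity.

A *linear rule* $w$ has the form $\hat f_l(t)=\sum_iw_{li}(t)Y_i$, with $w_{li}\in C^{s-1}[0,1]$. Given the design points, its mean squared error for $f_l^{(m)}(t)$ is

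$$v_{lm}(t)=\Big(\sum_iw_{li}^{(m)}(t)f(\mathbf X_i)-f_l^{(m)}(t)\Big)^2+\sigma^2\sum_iw_{li}^{(m)}(t)^2.$$

Set

$$\Psi(w,f)=\frac1p\sum_{m=2}^{s-1}\sum_{l=1}^p\left[\int_0^1\min\Big\{\frac{v_{lm}}{\delta^{2(s-m)}},\delta^{-1/2}\Big\}+\frac{1}{L^b\delta}\Big(\int_0^1v_{lm}\Big)^{\frac1{2(s-m)}}\right]. \tag{2}$$

Among finite mixtures of linear rules, choose one that minimizes $\sup_{f\in\mathcal F}\mathbb E_w\Psi(w,f)$ to within $1$. The estimator draws $w$ from this mixture and applies it to the responses.

#### Remarks

(i) The estimator does not involve $h$ or an estimate of $h$.

(ii) For measurability, take the first qualifying member of an enumeration of the rational mixtures of rules with rational polynomial weights. Such mixtures attain the same infimum.

### 2.2 Properties of additive functions of the design

Let $\mathbf W=\mathbf X+\delta\mathbf Z$, with $\mathbf Z\sim\gamma$ independent of $\mathbf X$. Conditioning on $\mathbf W$ is the fixed-time form of Eldan's localization [14]. Let $\nu_{\mathbf w}$ be the law of $(\mathbf X-\mathbf w)/\delta$ given $\mathbf W=\mathbf w$. Its density with respect to $\gamma$ is log-concave.

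**Proposition 1.** Under (A1), (A2) and (A4), $\mathbb E\operatorname{KL}(\nu_{\mathbf W}\|\gamma)\le CL^{b-7}p\delta$.

The proof is in Appendix A.

The next result is the central inequality. From now on, $\mathbf F=\sum_l\mathbf f_l(x_l)$ takes values in a separable Hilbert space $\mathbb H$. This allows all directions of estimation error to be treated together.

**Proposition 2.** Let $\mathbf X$ have a law $\nu$ on $\mathbb R^p$, $p\le n$, whose density with respect to $\gamma$ is log-concave. Put $\Delta=\operatorname{KL}(\nu\|\gamma)$. Suppose that a set $\Omega$ satisfies

$$\nu(\Omega^c)\le L^{-5},\qquad\mathbb E\big[\langle z,\mathbf F(\mathbf X)\rangle^2\mathbf 1_\Omega\big]\le|z|^2\quad(z\in\mathbb H).$$

Let $Z\sim N(0,1)$ and $c_0>0$. Let $A$ be a set of indices $l$ for which $\mathbf f_l^{(s-1)}$ is $1$-Lipschitz and

$$\max_{2\le j<s}|\mathbf f_l^{(j)}(0)|\le T,\qquad|\mathbb E\mathbf f_l''(Z)|\ge c_0T.$$

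There is $C=C(s,c_0)$ such that, if $T\ge C$ and $n\ge C$, then $|A|\le CL^6\Delta$.

The proof is in Appendix B. No separate bound is imposed on the slopes, or on the components outside $A$.

Call $\mathbf F$ *smooth* if its components satisfy the bounds in (A3) with $2\kappa$ in place of $\kappa$. Divide $[0,1]$ into $\lceil1/\delta\rceil$ equal cells.

**Proposition 3.** Assume (A1), (A2) and (A4). Let $\mathbf F$ be smooth, and suppose that

$$\mathbb P(\mathbf X\notin\Omega)\le\delta L^{-5},\qquad\mathbb E\big[\langle z,\mathbf F(\mathbf X)\rangle^2\mathbf 1_\Omega\big]\le C_1|z|^2/n\quad(z\in\mathbb H). \tag{3}$$

Then there are integers $N_l$ with $\sum_lN_l\le CL^bp$ such that, for $2\le m<s$,

$$|\mathbf f_l^{(m)}|\le C\delta^{s-m}\ \text{ on all but $N_l$ cells},\qquad\sup_{[0,1]}|\mathbf f_l^{(m)}|\le C\big((N_l+1)\delta\big)^{s-m}.$$

Here $C$ may also depend on $C_1$. The proof is in Appendix C.

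Condition (3) can be deduced from the sample.

**Proposition 4.** Under (A1) and (A4), there is a non-random set $\Omega$ with $\mathbb P(\mathbf X\notin\Omega)\le\delta L^{-5}$ and the following property. With probability at least $1-1/n$, every smooth real-valued additive function $F$ satisfies

$$\int_\Omega F^2h\le\frac Cn\Big(1+\sum_{i=1}^nF(\mathbf X_i)^2\Big).$$

The proof is in Appendix D.

### 2.3 Risk analysis of the estimator

**Proposition 5 (main result).** Under (A1)–(A4), the estimator of Section 2.1 satisfies, for all $2\le m<s$,

$$\sup_{f\in\mathcal F}R_m\le C,\qquad\sup_{f\in\mathcal F}Q_m\le C(\log n)^b\,n^{-1/(2s+1)}.$$

The constants do not depend on $p$ or $h$.

The proof is in Appendix E.

#### Remarks and comments

(i) At a uniformly chosen component $l$ and point $t\in[0,1]$, the error in $f_l^{(m)}(t)$ is $O_{\mathbb P}(n^{-(s-m)/(2s+1)})$, with no logarithmic loss.

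(ii) Let $0<\alpha<1$, possibly depending on $n$. By Markov's inequality, the expected fraction of components that violate

$$\|\hat f_l^{(m)}-f_l^{(m)}\|_2\le(CL^b/\alpha)^{s-m}\,n^{-(s-m)/(2s+1)} \tag{4}$$

is at most $\alpha$.

(iii) Let $g^{per}$ be $g$ minus the affine function that makes $g^{per}(0)=g^{per}(1)$ and $\int_0^1g^{per}=0$. These are the normalizations of the periodic setting in [1]. Since $\sup_{[0,1]}|g^{per}|\le\|g''\|_2$, bound (4) with $m=2$ also holds for $\sup_{[0,1]}|\hat f_l^{per}-f_l^{per}|$. Hence the whole non-linear part of most components is estimated at the rate $n^{-(s-2)/(2s+1)}$, up to logarithms.

### 2.4 Lower bounds and illustrative designs

**Proposition 6.** Suppose that the errors are Gaussian and that (A4) holds. Let $2\le m<s$.

(a) For every design satisfying (A1), even if it is known, every estimator has $\sup_{\mathcal F}R_m\ge c$ and $\sup_{\mathcal F}Q_m\ge c\delta$.

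Suppose in addition that $p\ge1/\delta$ and that $\kappa$ exceeds a constant depending on $s$.

(b) There is a design satisfying (A1) and (A2) such that every estimator has, for some $f\in\mathcal F$, an expected fraction at least $1/3$ of components with $\|e_l'\|_2\ge c$. The same holds for $\|e_l-\int_0^1e_l\|_2$.

(c) There is a design satisfying all of (A1) and (A2) except log-concavity for which the conclusion of (b) holds for $\|e_l''\|_2$.

(d) There is a design satisfying (A1) and (A2) such that, for every $q>0$, every estimator has $\sup_{\mathcal F}p^{-1}\sum_l\mathbb E\|e_l^{(m)}\|_2^q\ge c^{1+q}\delta$.

The proof is in Appendix F. By (d), exceptional components do occur. Moreover, $1/(s-m)$ is the largest power $q$ for which the average of $\|e_l^{(m)}\|_2^q$ can have its one-dimensional order, up to logarithms.

### 2.5 Conclusions and discussion

Over the designs allowed by (A1) and (A2), with $n^{1/(2s+1)}\le p\le n^{(s-1)/(s+1)}$, there is a sharp division at the second derivative. Slopes may be impossible to estimate for a positive fraction of the components. Derivatives of order $2\le m<s$ can be estimated at the one-dimensional rate for nearly all of them.

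Three limitations remain. We have not proved the one-dimensional rate $n^{-s/(2s+1)}$ for $f_l^{per}$ itself. We do not claim that the range (A4) or the logarithmic factor in (4) is optimal. Finally, the estimator is defined by a minimax problem, for which we give no efficient algorithm.

## Appendix A. Proof of Proposition 1

Since $(\mathbf X-\mathbf W)/\delta=-\mathbf Z$, the quantity to be bounded is $I(\mathbf Z;\mathbf W)$.

Center $\mathbf X$, and write $\Sigma=\operatorname{Cov}\mathbf X$ and $V=-\log h$. Let $\|\cdot\|$ be the gauge of $K=\{V\le V(0)+p\}$. Convexity gives $\|x\|\le1+(V(x)-\inf V)/p$, so $\mathbb E\|\mathbf X\|\le2$ by (F1).

Let $\mathbf U$ be an independent centered Gaussian vector with covariance $\preceq\Sigma$. By (F3) and Jensen's inequality, $\mathbb E\|\mathbf U\|\le CL^a$. As a function of a standard Gaussian vector, $\|\mathbf U\|$ has Lipschitz constant at most $\sqrt{2\pi}\,\mathbb E\|\mathbf U\|$. Put $\Lambda=L^{a+1}$ and $N=\max\{1,\lceil\|\mathbf U\|/\Lambda\rceil\}$. Gaussian concentration gives $\mathbb P(N>k)\le n^{-3k^2}$ for $k\ge1$. Hence $\mathbb EN\le2$ and $\operatorname{Ent}(N)\le n^{-2}$.

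Fix $t>0$, condition on $N=k$, and set $\tau=tk\Lambda$. Then $(\mathbf X+t\mathbf U)/(1+\tau)$ is a convex combination of $\mathbf X$ and a point of $K$, the latter with weight $\tau/(1+\tau)$. Since $V(0)\le\mathbb EV(\mathbf X)$, the mean of $V$ at this combination is at most $\operatorname{Ent}(\mathbf X)+\tau p$. By Gibbs' inequality, so is its entropy. Undoing the dilation adds at most $\tau p$. Averaging over $N$ gives

$$I(\mathbf U;\mathbf X+t\mathbf U)=\operatorname{Ent}(\mathbf X+t\mathbf U)-\operatorname{Ent}(\mathbf X)\le4t\Lambda p+n^{-2}. \tag{5}$$

Split $\mathbf Z=\mathbf Z'+\mathbf Z''$, where $\mathbf Z''$ is the projection on the eigenvectors of $\Sigma$ with eigenvalue below $1/\kappa$. The chain rule and data processing give

$$I(\mathbf Z;\mathbf W)\le I(\mathbf Z';\mathbf X+\delta\mathbf Z')+I(\mathbf Z'';\mathbf X+\delta\mathbf Z'').$$

By (5), the first term is at most $C\Lambda p\delta$.

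For the second, put $\psi(u)=I(\mathbf Z'';\mathbf X+u\mathbf Z'')$. By (5) and (A2), $\psi(n^{-\kappa-3})\le1/n\le p\delta$. The Fisher information of $\mathbf X+u\mathbf Z''$ is at most $u^{-2}$ in each smoothed direction, and there are at most $p\delta$ such directions. De Bruijn's identity therefore gives $\psi'(u)\le p\delta/u$, so $\psi(\delta)\le CLp\delta$. The claim follows for $b\ge a+8$. ∎

## Appendix B. Proof of Proposition 2

Let $\nu_l$ be the marginals of $\nu$. Since $\gamma$ is a product measure, for every index set $B$,

$$\sum_l\operatorname{KL}(\nu_l\|\gamma)\le\Delta,\qquad\mathbb E\operatorname{KL}\big(\operatorname{law}(\mathbf X_B\mid\mathbf X_{B^c})\,\|\,\gamma\big)\le\Delta. \tag{6}$$

By (F4), at most $2\Delta$ indices have $|\mathbb EX_l|>1$. Remove them from $A$, and suppose that $d=|A|\ge1$. By (F2), $\mathbb E|X_l|^q\le C_q$ for $l\in A$. In this appendix, $\|\cdot\|$ denotes the root mean square under $\nu$.

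### Decomposition into subspaces

For $l\in A$, put $\mathbf u_l=\mathbb E\mathbf f_l''(Z)$ and $\mathbf g_l(x)=\mathbf f_l(x)-\mathbf f_l(0)-x\mathbf f_l'(0)$. For $z\in\mathbb H$ and $g=\langle z,\mathbf g_l\rangle$, define

$$q_l(z)^2=\int_{\mathbb R}\big(g''(x)^2+g'''(x)^2\big)(1+|x|)^{-2s}dx.$$

By Taylor's formula, this quadratic form has trace at most $CT^2$. Sobolev's inequality on unit intervals, followed by integration from $0$, gives

$$|g(x)|+|g'(x)|+|g''(x)|\le Cq_l(z)(1+|x|)^{s+2}. \tag{7}$$

Diagonalize $\sum_{l\in A}q_l^2$ on the span of the $\mathbf u_l$, with eigenvalues in decreasing order. For dyadic $r\le d$, let $\Pi_r$ project on the eigenvectors numbered $r,\dots,2r-1$. These projections sum to the identity on the span. Also, $\operatorname{rank}\Pi_r\le r$, and

$$\sum_{l\in A}q_l(z)^2\le CdT^2/r\quad\text{for unit vectors $z$ in the range of }\Pi_r. \tag{8}$$

Fix $r$, and write $\Pi=\Pi_r$ and $M_r=\sum_{l\in A}|\Pi\mathbf u_l|$. For a constant $\theta_0\le1/2$ to be chosen below, set

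$$\theta=\frac{\theta_0}{(1+\log_2(d/r))^2},\qquad\tau=\min\Big\{\frac{\theta^2r}{\sqrt{d\Delta}},\ \theta\sqrt{\frac rd}\Big\}\le\theta.$$

### The contraction and its information content

Let $\xi$ be standard Gaussian on the range of $\Pi$, independent of $\mathbf X$. For each value of $\xi$, define

$$B=\{l\in A:\langle\xi,\mathbf u_l\rangle<0\},\qquad\mathbf a=\mathbb E[\mathbf X\mid\mathbf X_{B^c}],\qquad\mathbf X'=\mathbf X-\tau(\mathbf X-\mathbf a).$$

Only the coordinates in $B$ move.

Condition on $\xi$ and $\mathbf X_{B^c}$. The density of $\mathbf X_B$ is then $e^{-|x|^2/2-U(x)}$ with $U$ convex, and its covariance satisfies $\Gamma\preceq I$. By convexity and Jensen's inequality, the contraction does not increase the mean of $U$. Hence the relative entropy of the contracted law with respect to the original one is at most

$$-|B|\log(1-\tau)-(\tau-\tau^2/2)\operatorname{tr}\Gamma\le\tau\operatorname{tr}(I-\Gamma)+2\tau^2d.$$

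For $\lambda\le1$ we have $\lambda-1-\log\lambda\ge(1-\lambda)^2/2$. Thus (F4), (6) and Cauchy–Schwarz give $\mathbb E\operatorname{tr}(I-\Gamma)\le2\sqrt{d\Delta}$. It follows that

$$I(\xi;\mathbf X')\le\mathbb E\operatorname{KL}(\operatorname{law}(\mathbf X'\mid\xi)\,\|\,\nu)\le2\tau\sqrt{d\Delta}+2\tau^2d\le4\theta^2r. \tag{9}$$

### The size of the change in $\mathbf F$

Write $\mathbf G=\sum_{l\in A}\mathbf g_l(x_l)$ and $\mathbf H=\mathbf F-\mathbf G$. Let $\mathbf D_1=\mathbf G(\mathbf X')-\mathbf G(\mathbf X)$ and $\mathbf D_2=\mathbf H(\mathbf X')-\mathbf H(\mathbf X)$. The moments of $a_l$ are bounded by those of $X_l$. Hence (7), (8) and Cauchy–Schwarz in $l$ give, for each $\xi$,

$$\|\Pi\mathbf G\|\le CdT/\sqrt r,\qquad\|\Pi\mathbf D_1\|\le C\tau dT/\sqrt r. \tag{10}$$

Given $\mathbf X_{A^c}$, the function $\mathbf H$ is affine in a log-concave vector. Let $\Omega'=\{\nu(\Omega^c\mid\mathbf X_{A^c})\le c\}$ and $\chi=\mathbf 1_{\Omega\cap\Omega'}(\mathbf X)$, where $c$ is a small absolute constant. Then $\mathbb P(\chi=0)\le CL^{-5}$.

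By (F1) and Cauchy–Schwarz, on $\Omega'$ the set $\Omega^c$ carries at most half of the conditional second moment of $\Pi\mathbf H$. Therefore

$$\|\Pi\mathbf H\mathbf 1_{\Omega'}\|\le\sqrt2\,\|\Pi\mathbf H\chi\|\le\sqrt2\,(\sqrt r+\|\Pi\mathbf G\|)\le CdT/\sqrt r.$$

Moreover, $\mathbf D_2=-\tau(\mathbf H-\mathbb E[\mathbf H\mid\mathbf X_{B^c}])$, and $\Omega'$ is determined by $\mathbf X_{B^c}$. So, for each $\xi$,

$$\mathbb E[\Pi\mathbf D_2\mathbf 1_{\Omega'}\mid\xi]=0,\qquad\|\Pi\mathbf D_2\mathbf 1_{\Omega'}\|\le C\tau dT/\sqrt r. \tag{11}$$

### The mean of the change in $\mathbf F$

Fix $\xi$ and $l\in B$, and put $g=\langle\xi,\mathbf g_l\rangle$. By Taylor's formula and (7),

$$\mathbb E[g(X_l')-g(X_l)]=-\tau\mathbb E[g'(X_l)X_l]+\tau\mathbb E[g'(X_l)a_l]+O(\tau^2q_l(\xi)).$$

Gaussian integration by parts gives $\mathbb E[g'(Z)Z]=\langle\xi,\mathbf u_l\rangle$. The squared Hellinger distance is at most the relative entropy, so Cauchy–Schwarz gives

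$$\big|\mathbb E[g'(X_l)X_l]-\langle\xi,\mathbf u_l\rangle\big|\le Cq_l(\xi)\operatorname{KL}(\nu_l\|\gamma)^{1/2}.$$

Also, $|\mathbb E[g'(X_l)a_l]|\le Cq_l(\xi)\|a_l\|$, and $\sum_{l\in B}\|a_l\|^2\le2\Delta$ by (6) and (F4).

Sum over $l\in B$ and average over $\xi$, using $\mathbb Eq_l(\xi)^2\le CT^2$. This yields

$$\mathbb E\langle\xi,\mathbf D_1\rangle\ge\frac{\tau M_r}{\sqrt{2\pi}}-C\tau T\sqrt{d\Delta}-C\tau^2dT. \tag{12}$$

### Comparison of the two bounds

Let $J=\mathbb E[\langle\xi,\mathbf F(\mathbf X')\rangle\chi]$. By independence, $\mathbb E[\langle\xi,\mathbf F(\mathbf X)\rangle\chi]=0$. Since $\theta\ge c\theta_0L^{-2}$, for large $n$ both $\mathbb P(\chi=0)$ and $\operatorname{Ent}(\chi)$ are at most $\theta^2$.

By (10) and (11), replacing $\chi$ by $1$ in the term with $\mathbf D_1$, and by $\mathbf 1_{\Omega'}$ in the term with $\mathbf D_2$, changes $J$ by at most $C\tau\theta dT$. Then (11) and (12) give

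$$J\ge\frac{\tau M_r}{\sqrt{2\pi}}-C\tau\big(T\sqrt{d\Delta}+\theta dT\big).$$

For an upper bound we use an information estimate of the type in [15]. By (F4) and (9),

$$\mathbb E\big|\mathbb E[\xi\mid\mathbf X',\chi]\big|^2\le2I(\xi;\mathbf X',\chi)\le10\theta^2r.$$

Cauchy–Schwarz, (10) and (11) now give $J\le C\theta\sqrt r\,(\sqrt r+\tau dT/\sqrt r)$. Combining the two bounds and inserting the value of $\tau$,

$$M_r\le C\Big(\sqrt{rd}+\theta dT+\frac{T\sqrt{d\Delta}}{\theta}\Big).$$

Summation over dyadic $r\le d$ gives

$$c_0dT\le\sum_{l\in A}|\mathbf u_l|\le C\big(d+\theta_0dT+\theta_0^{-1}L^3T\sqrt{d\Delta}\big),$$

with $C$ independent of $\theta_0$. Choose $\theta_0$ small and $T$ large, so that the first two terms total at most $c_0dT/2$. Then $d\le CL^6\Delta$. ∎

## Appendix C. Proof of Proposition 3

Define

$$\rho_l(t)=\max_{2\le j<s}\delta^{j-s}|\mathbf f_l^{(j)}(t)|,\qquad\mathbf u_l(t)=\delta^{2-s}\,\mathbb E\mathbf f_l''(t+\delta Z).$$

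Let $E_l$ be the set of $t\in[-\delta,1+\delta]$ at which $\rho_l(t)\ge C_2$ and $|\mathbf u_l(t)|\ge c_1\rho_l(t)$. We first show that, for any $c_1>0$ and sufficiently large $C_2$,

$$\sum_l\operatorname{Leb}(E_l)\le CL^bp\delta. \tag{13}$$

Introduce the operators

$$\Gamma_{\mathbf w}=\delta^{-2s}\,\mathbb E[\mathbf F\otimes\mathbf F\,\mathbf 1_\Omega\mid\mathbf W=\mathbf w],\qquad S_{\mathbf w}=(I+\Gamma_{\mathbf w})^{-1/2}.$$

The density of $W_l$ is at least $1/(2\kappa)$ on $[-\delta,1+\delta]$, and its density given $\mathbf X$ is at most $1/\delta$. Since $n\delta^{2s+1}=1$, condition (3) gives

$$\mathbb E[\langle z,\Gamma_{\mathbf W}z\rangle\mid W_l=t]\le C|z|^2$$

for $t$ in this interval. Take $z=\mathbf u_l(t)$, and use Markov's inequality together with $|z|^2\le|S_{\mathbf W}z|\,|S_{\mathbf W}^{-1}z|$. Given $W_l=t$, with probability at least $1/2$,

$$|S_{\mathbf W}\mathbf u_l(t)|\ge c|\mathbf u_l(t)|. \tag{14}$$

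Outside an event of probability $\delta$, we have $\mathbb P(\mathbf X\notin\Omega\mid\mathbf W)\le L^{-5}$. For such a value $\mathbf w$, apply Proposition 2 to $\nu_{\mathbf w}$ and the components

$$x\longmapsto(2\kappa)^{-1}\delta^{-s}S_{\mathbf w}\mathbf f_l(w_l+\delta x).$$

The second-moment condition holds by the choice of $S_{\mathbf w}$. For dyadic $T$, let $A$ consist of the indices for which $w_l\in E_l$, (14) holds at $t=w_l$, and $T/2<\rho_l(w_l)\le T$. Since $\rho_l\le Cn$, there are $O(L)$ relevant values of $T$. Hence at most $CL^7\operatorname{KL}(\nu_{\mathbf w}\|\gamma)$ indices satisfy both $w_l\in E_l$ and (14). Taking expectations,

$$\frac12\sum_l\mathbb P(W_l\in E_l)\le CL^7\,\mathbb E\operatorname{KL}(\nu_{\mathbf W}\|\gamma)+p\delta.$$

Proposition 1 now gives (13).

Next, suppose that $\rho_l(t_0)\ge C_3$ for some $t_0\in[0,1]$, where $C_3$ is large. Taylor's formula gives $\rho_l(t_0+\delta x)\asymp\rho_l(t_0)$ for $|x|\le1$. It also gives

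$$\mathbf u_l(t_0+\delta x)=\mathbb E\mathbf P(x+Z)+O(1),$$

where $\mathbf P$ is a polynomial of degree at most $s-3$ whose largest coefficient has norm $\asymp\rho_l(t_0)$.

The map $\mathbf P\mapsto\mathbb E\mathbf P(\cdot+Z)$ is invertible on such polynomials. Thus $|\mathbf u_l|\ge c_1\rho_l$ on a subinterval of $[t_0-\delta,t_0+\delta]$ of length $c\delta$, for a constant $c_1$ independent of $C_3$. If $C_3$ is large relative to $C_2$, this subinterval lies in $E_l$.

Let $N_l$ be the number of cells on which $\rho_l$ reaches $C_3$. We have shown that $N_l\le C\operatorname{Leb}(E_l)/\delta$, so $\sum_lN_l\le CL^bp$. The first bound of the proposition holds on the remaining cells.

If at least one cell remains, every $t\in[0,1]$ is within $N_l\delta$ of such a cell. A Taylor expansion from there proves the second bound. Otherwise $N_l\delta\ge1$, and the second bound follows from $|\mathbf f_l^{(m)}|\le2\kappa$. ∎

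## Appendix D. Proof of Proposition 4

Each marginal density is log-concave and at least $1/\kappa$ at zero. It is therefore at most $1/(e\kappa)$ at $\pm e\kappa$, and decays exponentially beyond these points. Hence the box $\Omega_0=[-CL,CL]^p$ has probability at least $1-n^{-2}$.

Approximate each component by Taylor polynomials on intervals of length $(p\sqrt n)^{-1/s}$. This gives a fixed feature map $\phi:\Omega_0\to\mathbb R^D$ with

$$D\le CLp(p\sqrt n)^{1/s}\le CLn^{1-1/(2s)},\qquad|\phi|\le n.$$

Every smooth $F$ satisfies $|F-\theta^\top\phi|\le Cn^{-1/2}$ on $\Omega_0$, for some $\theta$ with $|\theta|\le n$.

Following the outlier removal idea of [16], define

$$\Sigma_k=n^{-3}I+\mathbb E[\phi\phi^\top\mathbf 1_{\Omega_k}],\qquad\Omega_{k+1}=\{x\in\Omega_k:\phi^\top\Sigma_k^{-1}\phi\le n/L^2\}.$$

Concavity of $\log\det$ gives

$$\log\det\Sigma_k-\log\det\Sigma_{k+1}\ge\operatorname{tr}\big[\Sigma_k^{-1}(\Sigma_k-\Sigma_{k+1})\big]\ge\frac n{L^2}\,\mathbb P(\Omega_k\setminus\Omega_{k+1}).$$

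The left sides sum to at most $CDL$. Thus $\Omega=\bigcap_k\Omega_k$ satisfies

$$\mathbb P(\Omega^c)\le n^{-2}+CL^4n^{-1/(2s)}\le\delta L^{-5}.$$

Let $\Sigma_\infty=\lim_k\Sigma_k$. The independent positive matrices

$$\Sigma_\infty^{-1/2}\big(n^{-3}I+(\phi\phi^\top\mathbf 1_\Omega)(\mathbf X_i)\big)\Sigma_\infty^{-1/2}$$

have mean $I$ and norm at most $2n/L^2$. By the matrix Chernoff inequality [17], their average is $\succeq I/2$ except with probability $De^{-L^2/16}\le1/n$. On this event,

$$\int_\Omega(\theta^\top\phi)^2h\le\frac2n+\frac2n\sum_i(\theta^\top\phi(\mathbf X_i))^2\mathbf 1_\Omega(\mathbf X_i)\qquad(|\theta|\le n).$$

Adding the approximation error completes the proof. ∎

## Appendix E. Proof of Proposition 5

Absorb $\beta_0$ into $f_1$, and fix design points in the event of Proposition 4. The set $\mathcal F$ is compact for locally uniform $C^{s-1}$ convergence, and $\Psi(w,\cdot)$ is continuous. By the minimax theorem,

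$$\inf_{\text{mixtures}}\ \sup_{f\in\mathcal F}\mathbb E_w\Psi(w,f)=\sup_\pi\ \inf_w\int\Psi(w,f)\,d\pi(f), \tag{15}$$

where $\pi$ ranges over probability measures on $\mathcal F$.

Fix $\pi$ and put $\mathbb H=\mathbb L_2(\pi)$. Let $\mathbf f_l^0(t)\in\mathbb H$ be the evaluation map $f\mapsto f_l(t)$, and let $\mathbf F^0=\sum_l\mathbf f_l^0$. Define

$$\Phi z=(\langle z,\mathbf F^0(\mathbf X_i)\rangle)_{i\le n},\qquad S=(I+\sigma^{-2}\Phi^*\Phi)^{-1/2},\qquad\mathbf f_l=S\mathbf f_l^0.$$

Consider the ridge rule $w_l(t)=(\Phi\Phi^*+\sigma^2I)^{-1}\Phi\mathbf f_l^0(t)$. A direct calculation gives

$$\int v_{lm}(t)\,d\pi=\big|(\mathbf f_l^0)^{(m)}(t)-\Phi^*w_l^{(m)}(t)\big|^2+\sigma^2|w_l^{(m)}(t)|^2=|\mathbf f_l^{(m)}(t)|^2.$$

Since $S$ is a contraction, $\mathbf F=\sum_l\mathbf f_l$ is smooth. Moreover,

$$\sum_i\mathbf F(\mathbf X_i)\otimes\mathbf F(\mathbf X_i)=S\Phi^*\Phi S\preceq\sigma^2I.$$

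Applying Proposition 4 to $\langle z,\mathbf F\rangle$, for all unit vectors $z$, yields (3). So Proposition 3 applies.

By Jensen's inequality, the $\pi$-average of the bracket in (2) is at most

$$C+N_l\delta^{1/2}+C(N_l+1)L^{-b}.$$

Since $\sum_lN_l\le CL^bp$, the value (15) is at most $C$.

For design points outside the event of Proposition 4, the zero rule shows that the value is at most $C/\delta$. These points have probability at most $1/n$. Hence the estimator satisfies $\sup_{\mathcal F}\mathbb E\Psi\le C$. Jensen's inequality over the errors then gives $R_m+Q_m/(L^b\delta)\le C$. ∎

## Appendix F. Proof of Proposition 6

**(a)** We use Assouad's method [18]. Fix a non-zero smooth function $\psi$ supported in $(0,1)$. For independent uniform signs $\omega_{lk}$, put

$$f_l(t)=c\delta^s\sum_{0\le k<\lfloor1/\delta\rfloor}\omega_{lk}\psi(t/\delta-k).$$

For each $l$, at least $1/(2\delta)$ of the intervals $[k\delta,(k+1)\delta]$ have marginal probability at most $4\delta$. Changing the sign on such an interval changes the law of the sample by relative entropy at most $Cn\delta^{2s+1}=C$. The two laws therefore have overlap at least $c$.

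For all real $y$ and $v$,

$$\min\{1,(y-v)^2\}+\min\{1,(y+v)^2\}\ge\min\{1,v^2\}.$$

Summing over these intervals bounds the Bayes value of $R_m$ below by $c$, even with the truncation level lowered to $1$. The bound for $Q_m$ follows from

$$\|e\|_2^{1/(s-m)}\ge\delta\int_0^1\min\{1,\delta^{-2(s-m)}e^2\}.$$

**(b) and (c)** Take $g(t)=t$ for (b), and $g(t)=t^2-4/3$ for (c). Let $\mathbf X$ be uniform on

$$\Big\{x\in[-2,2]^p:\Big|\sum_lg(x_l)\Big|\le n^{-2}\Big\}.$$

Since $p\to\infty$, the local limit theorem for densities shows that the marginal densities converge uniformly to $1/4$ on $[-2,2]$.

In (b) the set is convex. By exchangeability, the covariance has one eigenvalue of order $n^{-4}/p$, and the others tend to $4/3$. In (c), symmetry makes the covariance $(4/3+o(1))I$. Thus the stated assumptions hold.

Extend $g$ from $[-2,2]$ to a function satisfying (A3). Compare the hypothesis that all $f_l=g$ with the hypothesis that all $f_l=-g$. Both regression functions are bounded by $n^{-2}$ on the support, so the total variation distance between the two sample laws tends to zero. Every component differs by a constant amount in the relevant norm. Hence, for each $l$, the two probabilities of an error at least $c$ sum to at least $1-o(1)$. Averaging over $l$ proves both claims.

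**(d)** Put $k=\lfloor p\delta\rfloor\ge1$. Let $\mathbf X$ be uniform on the convex set

$$\{x\in[-2,2]^p:|x_{2j-1}-x_{2j}|\le n^{-2},\ j\le k\}.$$

Its covariance has $k$ eigenvalues of order $n^{-4}$, and the others exceed $1$. Thus (A1) and (A2) hold.

Compare the two hypotheses $f_{2j-1}=-f_{2j}=\pm c\psi$ for $j\le k$, with a common sign and all other components zero. Both regression functions are $O(1/n)$ on the support, so the total variation distance again tends to zero. The $m$-th derivatives of $2k\ge p\delta$ components differ by a constant amount, which proves the claim. ∎
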